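# False Discovery Rate Control for Parallel Sequential Change Detection with Dependent Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential detection of changes in $K$ parallel data streams is studied when the pre-change and post-change densities are known but the dependence among the streams is not. A decision procedure is developed whose false discovery rate (FDR) is at most $\alpha$ for every fixed deadline, every configuration of change points, and every dependence. Suppose that the log-likelihood ratio has finite variance, that the changed streams satisfy a pairwise anti-concentration condition, and that the deadline is not too close to the changes. Then the bound on the average decision delay exceeds that of the procedure of Chen, Zhang and Poor by only a constant, uniformly in $K$, $\alpha$ and the number of changes. Lower bounds are given for changes at time one and no deadline. For $\alpha\le\min\{1/4,1/\log K\}$, they show that the delay is optimal up to an additive constant when at most half of the streams change. They also show that, without anti-concentration, the worst-case price of dependence is $I^{-1}\log\log K+O(1)$, where $I$ is the Kullback-Leibler divergence. Finally, the original procedure is shown to remain valid under positive lead-lag dependence, whereas weak negative lagged correlations can drive its FDR to one.

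**Index Terms**—arbitrary dependence, average decision delay, false discovery rate, multiple change detection

## I. Introduction

Sequential analysis, beginning with Wald [2], trades the number of observations against the risk of a wrong decision. In change detection the trade is between delay and false alarms. When many streams are monitored, each with its own change point, a natural measure of false alarms is the FDR of Benjamini and Hochberg (BH) [3].

Chen, Zhang and Poor [1] proposed a sequential BH procedure for this problem, called MD-FDR. Their main theorem assumes independent streams and a prior on the change points with finite entropy and finite conditional mean $\bar t$. For a deadline $\bar N$, it states that
$$\mathrm{FDR}\le\alpha+\frac{K\bar t+I^{-1}K\log(K/\alpha)+o(K)}{\bar N}.$$
They leave correlated streams, including positively dependent ones, as an open topic. Further Bayesian procedures appear in [4], [5].

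Part of this topic is covered by the theory of e-values. If every statistic is a pre-change martingale in the filtration of *all* streams, the e-BH argument [6] gives $\mathrm{FDR}\le\alpha$ with no deadline term; see [7] and [8, Prop. 3.4]. This permits dependence between simultaneous observations. It generally fails when one stream predicts the future of another, for example when a common noise reaches different sensors at different times.

For such dependence, the available remedies enlarge the thresholds by an unbounded factor. They include the harmonic correction [9], [10], reshaped thresholds [11], adjusters [7], [12], [13], and corrected step-down rules [14], [15]. The harmonic correction is sharp for Simes' test on running maxima of separately valid processes [16]. In change detection it adds about $I^{-1}\log\log K$ to the delay, even if the streams happen to be independent.

This paper makes the following contributions.

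1. We remove the independence assumption, the conditions on the prior, and the deadline term from the guarantee of [1]. A new procedure, MD-Robust, has $\mathrm{FDR}\le\alpha$ under arbitrary dependence, for every deadline fixed in advance.

2. Under finite variance, anti-concentration and a sufficiently late deadline, MD-Robust pays only a constant in delay. Anti-concentration holds for pairwise independent streams with a nonconstant likelihood ratio. It also holds for jointly Gaussian streams whose canonical correlations are bounded away from one.

3. We prove lower bounds for all procedures, for changes at time one and no deadline. When $\alpha\le\min\{1/4,1/\log K\}$, they show that this delay is optimal up to a constant if at most half of the streams change. Without anti-concentration, the term $I^{-1}\log\log K$ is unavoidable in the worst case.

4. We show that MD-FDR itself controls the FDR under positive lead-lag dependence, even at data-dependent deadlines. A Gaussian example shows that positivity cannot be dropped.

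Section II gives the model and Section III the procedures. Section IV analyzes the FDR and the delay. Section V treats positive dependence, and Section VI concludes.

## II. Problem Setup

There are $K\ge2$ streams $X^{(k)}=(X^{(k)}_n)_{n\ge1}$ with change points $t_k\in\{1,2,\dots,\infty\}$. Let $P_t$ be the law of a sequence of independent observations with density $h_0$ before time $t$ and density $h_1$ from time $t$ on. Our standing assumptions are that $X^{(k)}$ has law $P_{t_k}$ and that
$$0<I=\int h_1\log(h_1/h_0)<\infty .$$
Any joint law with these marginals is called a *coupling*.

The change points are treated as fixed. Random change points are covered by conditioning, provided that each stream has the stated law given $(t_1,\dots,t_K)$. This includes the model of [1].

**Definition.** Given a deadline $\bar N\le\infty$, a decision procedure consists of stopping times $T_k\le\bar N$, $k\in[K]$, which may use all streams and independent randomization. Stream $k$ is declared if $T_k<\bar N$, and falsely declared if in addition $T_k<t_k$.

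**Definition.** Let $R$ and $V$ be the numbers of declared and falsely declared streams, and let $s$ be the number of finite change points. The FDR and, for $s\ge1$, the average decision delay (ADD) are
$$\mathrm{FDR}=\mathbb E\frac{V}{R\vee1},\qquad \mathrm{ADD}=\frac1s\sum_{k:t_k<\infty}\mathbb E(T_k-t_k)^+ .$$

The delay in [1] is conditioned on $T_k\ge t_k$. For the procedures below with $\bar N=\infty$, this changes the ADD by a factor of at most $1/(1-\alpha)$.

Let $Z=\log(h_1/h_0)(X)$ with $X\sim h_1$, and let $S_j$ be a sum of $j$ independent copies of $Z$. Put
$$c=-2\log\int\sqrt{h_0h_1}\in(0,\infty).$$
Then $e^{(cj-S_j)/2}$ is a martingale with mean one. Markov's and Ville's inequalities give
$$\mathbb P(S_j\le x)\le e^{(x-cj)/2},\qquad \mathbb P\Big(\sup_{j\ge0}(cj-S_j)\ge x\Big)\le e^{-x/2}.\tag{1}$$

## III. Decision Procedures

Fix $\alpha\in(0,1)$ and weights $\pi_1,\pi_2,\ldots>0$ and $\pi_\infty\ge0$ that sum to one. The weights need not describe the true change points. With $L^{(k)}_i=(h_1/h_0)(X^{(k)}_i)$, we use the statistic of [1], [17],
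$$G^{(k)}_n=\sum_{1\le m\le\infty}\pi_m\prod_{i=m}^nL_i^{(k)},$$
where an empty product equals one. For $n<t_k$ this is a martingale in the filtration of its own stream, started at one. Hence $p_k=1/\sup_{0\le n<t_k}G_n^{(k)}$ satisfies
$$\mathbb P(p_k\le u)\le u\quad\text{under every coupling.}\tag{2}$$

Define
$$a_i=\frac{\alpha i}{5K},\qquad b_i=\frac{a_i}{3\ell_i},\qquad \ell_i=\min\{\log(eK),\ \log^2(eK/i)\}.$$
Both $a_i$ and $b_i$ increase with $i\in[K]$. Define also the *guard time*
$$N_0=\sup\Big\{n\ge0:\ c(\bar N-t)\ge\log\frac{25}{\alpha^2b_1\pi_t}\ \text{ for all }1\le t\le n\Big\}.\tag{3}$$
If $\bar N=\infty$ then $N_0=\infty$, and otherwise $N_0<\bar N$. For example, the weights $\pi_t=1/(t(t+1))$ give $\bar N-N_0=O(\log(K\bar N/\alpha))$.

**Algorithm 1: MD-Robust**

Start with an empty declared set $\mathcal D$, and call the streams outside $\mathcal D$ active. At each time $n<\bar N$:

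1. Sample the active streams and update their statistics.
2. Apply the following moves until neither is possible, where $r$ is the current size of $\mathcal D$.
   - *Jump:* if some $j\ge1$ active streams all have $G^{(k)}_n\ge1/b_{r+j}$, add them to $\mathcal D$.
   - *Step,* allowed only if $n\le N_0$: if an active stream has $G^{(k)}_n\ge1/a_{r+1}$, add it to $\mathcal D$.
3. Call the resulting set $\mathcal D_n$.

The *label* $r_k$ of a declared stream is the size of $\mathcal D$ just after the move that adds it.

MD-FDR is Algorithm 1 with no steps and with $b_i$ replaced by $\alpha i/K$. In MD-Robust, the jumps use reshaped thresholds in the sense of [9], [11], while the steps carry no logarithmic factor.

In the analysis, the statistics are defined for all $n$, although they are not used after a declaration.

**Lemma 1.** *Let $n<\bar N$. Statements (a) and (c) hold for both procedures, and (b) holds for MD-Robust.*

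*(a) If $r$ streams all have $G^{(k)}_n\ge1/b_r$, they all belong to $\mathcal D_n$.*

*(b) If $n\le N_0$, every $k\notin\mathcal D_n$ has $G^{(k)}_n<1/a_{|\mathcal D_n|+1}$.*

*(c) The set $\mathcal D_n$ does not depend on the order of the moves, and raising the statistics can only enlarge it.*

*Proof.* If $j\ge1$ of the streams in (a) remained active, then $|\mathcal D_n|+j\ge r$, so a jump would still be possible. Statement (b) holds because no step is possible.

For (c), take a second run whose statistics are at least as large, with sets $\mathcal D'_n$. We use induction over the moves of the first run. Suppose that $\mathcal D\subseteq\mathcal D_n'$ and that a jump adds the set $J$. Since $|\mathcal D_n'\cup J|\ge|\mathcal D\cup J|$, a nonempty $J\setminus\mathcal D_n'$ would allow a further jump in the second run. Hence $J\subseteq\mathcal D'_n$. The same argument applies to a step. Taking equal statistics shows that the order is irrelevant. ∎

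## IV. Analysis of Decision Procedures

### A. False Discovery Rate

**Theorem 2.** *For every fixed deadline $\bar N\le\infty$, every configuration of change points, and every coupling, MD-Robust satisfies $\mathrm{FDR}\le\alpha$.*

*Proof.* We first construct variables whose means depend only on the marginals, and then use them to bound the false discovery proportion. The second part examines the first passage of the count through a deterministic level, a step-down device found in [18].

*Part 1.* Let $m$ be the number of finite change points with $t_k\le N_0$, and put $M=\max\{2m,1\}$. Define
$$e_k=\max\Big\{\frac{\mathbf 1\{p_k\le a_M\}}{M},\ \max_{i\le K}\frac{\mathbf 1\{p_k\le b_i\}}{i}\Big\},$$
where $a_M=\alpha M/(5K)$ even if $M>K$.

By (2), the first term has mean at most $\alpha/(5K)$. By summation by parts, the second has mean at most
$$\sum_{i<K}\frac{b_i}{i(i+1)}+\frac{b_K}K=\frac{\alpha}{15K}\Big(1+\sum_{i<K}\frac1{(i+1)\ell_i}\Big).$$
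The last sum is at most
$$\frac{\log K}{\log(eK)}+\int_1^K\frac{dx}{x\log^2(eK/x)}\le2 .$$
Therefore $\sum_k\mathbb Ee_k\le2\alpha/5$.

Let $U$ count those of the $m$ streams that are never declared. If $\bar N=\infty$, then $U=0$ almost surely, because their statistics tend to infinity. Otherwise, such a stream satisfies
$$\pi_{t_k}\prod_{i=t_k}^{\bar N-1}L_i^{(k)}\le G^{(k)}_{\bar N-1}<1/b_1 .$$
By (1) and (3), this has probability at most $\alpha/5$. Thus $\mathbb EU\le\alpha m/5$.

*Part 2.* We claim that
$$\frac V{R\vee1}\le2\sum_ke_k+\frac U{m\vee1}.\tag{4}$$

Suppose first that $|\mathcal D|$ reaches $M$ at some time $n\le N_0$. Consider the first move after which $r=|\mathcal D|\ge M$. Each stream then in $\mathcal D$ entered either by a jump with label at most $r$, or by a step with label at most $M$. Each falsely declared one therefore has $e_k\ge1/r$. At least $r-m\ge r/2$ of these streams have not yet changed. Hence $\sum_ke_k\ge1/2$, and (4) holds.

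In the remaining case, every step has label less than $M$. In particular, there is no step if $m=0$. A stream falsely declared by a jump has $e_k\ge1/r_k\ge1/R$. A stream falsely declared by a step has
$$e_k\ge\frac1{2m}\ge\frac1{2(R+U)},$$
because $R+U\ge m$. So for $R\ge1$,
$$\frac VR\le\frac{V+U}{R+U}\le2\sum_ke_k+\frac U{m\vee1}.$$
This proves (4). Taking expectations gives $\mathrm{FDR}\le4\alpha/5+\alpha/5=\alpha$. ∎

### B. Average Decision Delay

Steps help only if the changed streams do not all reach their thresholds together. The following condition ensures this. Let $S^{(k)}_j$ be the sum of the first $j$ post-change log-likelihood ratios of stream $k$.

**Condition (A).** There is a constant $A$ such that, for all distinct changed streams $k,l$, all $j\ge1$ and all real $x$,
$$\mathbb P\big(x\le S_j^{(k)}\le x+1\mid X^{(l)}\big)\le A/\sqrt j .$$

If $Z$ is not constant, the Kolmogorov-Rogozin inequality [19, Ch. 2] gives $\sup_x\mathbb P(x\le S_j\le x+1)\le A/\sqrt j$, with $A$ depending only on the law of $Z$. So pairwise independence suffices.

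Condition (A) also holds for jointly Gaussian streams with $h_0=N(0,1)$ and $h_1=N(\mu,1)$, if the cross-covariance operator of each pair has norm at most $\rho<1$. Indeed, $S_j^{(k)}$ is then conditionally Gaussian with variance at least $(1-\rho^2)\mu^2j$. The signs and lags of the correlations are unrestricted.

Write $w_k=\log(1/\pi_{t_k})$, and let $\bar w$ be its average over the $s\ge1$ changed streams.

**Theorem 3.** *Suppose that $\mathbb EZ^2<\infty$, and put $\kappa=\mathbb E(Z^+)^2/I$.*

*(a) For every coupling and every deadline,*
$$\text{MD-FDR:}\qquad \mathrm{ADD}\le\frac1I\Big(\log\frac K{\alpha s}+\bar w+\kappa\Big)+\frac3c,\tag{5}$$
$$\text{MD-Robust:}\qquad \mathrm{ADD}\le\frac1I\Big(\log\frac{15K\ell_s}{\alpha s}+\bar w+\kappa\Big)+\frac5c.\tag{6}$$

*(b) Suppose that (A) holds and that $N_0\ge t_k+1+[4\log(5K/\alpha)+w_k]/c$ for every changed stream. The latter is automatic if $\bar N=\infty$. Then MD-Robust satisfies*
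$$\mathrm{ADD}\le\frac1I\Big(\log\frac K{\alpha s}+\bar w\Big)+C,\tag{7}$$
*where $C$ depends only on $h_0$, $h_1$ and $A$.*

*Proof.* Only changed streams are considered. For a level $y>0$, define
$$Y_n^{(k)}=S^{(k)}_{n-t_k+1}-w_k\le\log G_n^{(k)},\qquad \sigma_k=\min\{n\ge t_k:Y^{(k)}_n>y\},$$
$$\xi_k=\sup_{j\ge0}\big(cj-Y^{(k)}_{\sigma_k+j}+Y^{(k)}_{\sigma_k}\big),\qquad \eta_k=\sigma_k+\xi_k/c .$$
By construction, for every $z\ge0$,
$$\log G_n^{(k)}>y+z\quad\text{for all }n\ge\eta_k+z/c.\tag{8}$$

Lorden's inequality [20] states that the mean overshoot of $(S_j)$ over any nonnegative boundary is at most $\kappa$. By the strong Markov property and (1), $\mathbb P(\xi_k\ge x)\le e^{-x/2}$. Wald's identity now gives
$$\mathbb E(\eta_k-t_k+1)\le(y+w_k+\kappa)/I+2/c.\tag{9}$$
These facts involve one stream at a time, so they hold under every coupling.

Let $i_k$ be the rank of $\eta_k$ in increasing order, with ties broken by index. Applying (8) and Lemma 1(a) to the first $i_k$ streams shows that
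$$T_k\le\eta_k+1+\frac1c\Big(\log\frac1{b_{i_k}}-y\Big)^+ .\tag{10}$$
We also use $\sum_{i\le s}\log(s/i)\le s$.

*Part 1: proof of (a).* Take $y=\log(1/b_s)$. For MD-FDR we have $\log(b_s/b_i)=\log(s/i)$. For MD-Robust and $i\le s$, we have $\ell_i/\ell_s\le(1+\log(s/i))^2$, and hence
$$\log(b_s/b_i)\le3\log(s/i).\tag{11}$$
Summing (10) and using (9) gives (5) and (6).

*Part 2: most streams avoid the logarithmic factor.* For (b), take $y=\log(1/a_s)>1$ and $\Delta=\log(12y^3)$. If $s/y\le i\le s$, then $\ell_i\le(y+\log y)^2\le4y^2$, so
$$\log(1/b_i)\le y+\Delta.\tag{12}$$
Define
$$g_k=\#\{l:\eta_l\le\eta_k-\Delta/c\},\qquad d_k=\#\{l\ne k:|\eta_l-\eta_k|<\Delta/c\}.$$
Then $i_k-1\le g_k+d_k$. Call stream $k$ *good* if
$$i_k>4s/y,\qquad d_k\le i_k/2,\qquad \eta_k\le t_k+(3y+w_k)/c .$$

For a good stream, $g_k+1\ge i_k/2$. Hence either $g_k=0$ or $g_k\ge i_k/4>s/y$. Put $n=\lceil\eta_k+c^{-1}\log(2s/i_k)\rceil$. The assumption on the guard time gives $n\le N_0$.

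By (8), (12) and Lemma 1(a), we have $|\mathcal D_n|\ge g_k$. By (8), we also have $G^{(k)}_n\ge1/a_{g_k+1}$. Lemma 1(b) therefore gives $T_k\le n$.

For the other streams, use (10), (11), and (12) with $i=s$. In all cases,
$$T_k\le\eta_k+1+\frac1c\Big(\log2+3\log\frac s{i_k}+\Delta\mathbf 1\{k\text{ not good}\}\Big).\tag{13}$$

*Part 3: few streams fail to be good.* Let $k\neq l$. If $|\eta_k-\eta_l|<\Delta/c$, at least one of four events occurs.

- $\xi_k>\Delta$. This has probability at most $e^{-\Delta/2}$.
- $Y^{(k)}_{\sigma_k}>y+y^{1/4}$. By Lorden's inequality, this has probability at most $\kappa y^{-1/4}$.
- $\sigma_k-t_k+1\le y/(2I)$. By Kolmogorov's maximal inequality, this has probability at most $2\operatorname{Var}(Z)/(Iy)$.
- $Y_n^{(k)}\in(y,y+y^{1/4}]$ for some integer $n\in[\eta_l-2\Delta/c,\eta_l+\Delta/c]$ with $n-t_k+1>y/(2I)$.

The interval in the fourth event is determined by $X^{(l)}$. By (A), that event has probability at most
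$$(3\Delta/c+1)(y^{1/4}+1)A\sqrt{2I/y}.$$
Consequently $\mathbb Ed_k\le s\theta$, where $\theta=C_1\Delta y^{-1/4}$ and $C_1$ depends only on $h_0,h_1,A$.

If $d_k>i_k/2$, then $i_k\le s\sqrt\theta$ or $d_k>s\sqrt\theta/2$. By Markov's inequality, the expected number of such streams is at most $3s\sqrt\theta$. By (1), each of the events $\sigma_k>t_k+(2y+w_k)/c$ and $\xi_k>y$ has probability at most $e^{-y/2}$. The expected fraction of streams that are not good is thus at most
$$4/y+3\sqrt\theta+2e^{-y/2}.$$
Its product with $\Delta$ is bounded over $y>1$. Summing (13) and using (9) proves (7). ∎

If the change points are drawn independently from $\pi$, with $\pi_\infty<1$ and finite entropy, then $\bar w$ and $K/s$ have bounded means on $\{s\ge1\}$. So (6) already extends the conclusion $\mathrm{ADD}=O(1)$ of [1] to every coupling. The bound (7) also keeps the cost of dependence bounded when changes are sparse.

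### C. Lower Bounds

In this subsection $\bar N=\infty$, and $s$ streams change at time one while the others never change. We first check that (5) reflects the true delay of MD-FDR.

**Proposition 4.** *For independent streams and $\alpha\le1/8$, MD-FDR satisfies*
$$I(\mathrm{ADD}+1)\ge\log\frac{K}{9\alpha s}.$$

*Proof.* If $V=v\ge s$, then $v$ unchanged streams have $p_k\le2\alpha v/K$. This has probability at most $\binom Kv(2\alpha v/K)^v\le(e/4)^v$. Hence $\mathbb ER\le2s+7\le9s$.

Take a changed stream and omit its index. We may assume that $\mathbb ET<\infty$. The variable
$$G_Te^{-S_T}=\sum_m\pi_me^{-S_{(m-1)\wedge T}}$$
has mean at most one, because $e^{-S_n}$ is a supermartingale. Also $G_T\ge K/(\alpha R)$. Wald's identity and Jensen's inequality give
$$I\,\mathbb ET\ge\mathbb E\log G_T\ge\log\frac K{\alpha\,\mathbb ER}.\qquad∎$$

In this setting, when $Z$ is nonconstant with finite variance, MD-Robust is therefore at most a constant slower than MD-FDR. Applying Proposition 4 at level $\alpha/\sum_{i\le K}i^{-1}$ shows that the harmonic correction is slower than MD-Robust by at least $I^{-1}\log\log K-O(1)$.

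We now consider arbitrary procedures. Let $D^{\rm ind}_s$ be the largest ADD, over the choice of the $s$ changed streams, when all streams are independent. Define $D_s^{\rm eq}$ likewise when the changed streams are identical and the others are independent of them and of each other.

**Theorem 5.** *Let $\alpha\le1/4$.*

*(a) If a procedure has $\mathrm{FDR}\le\alpha$ for every configuration of independent streams, then for every $s\le K/2$,*
$$I(D_s^{\rm ind}+1)\ge(1-2\alpha)\log\frac K{6\alpha s}-\log2 .$$

*(b) If a procedure has $\mathrm{FDR}\le\alpha$ under every coupling when no stream changes, then*
$$\sum_{s=1}^K\frac K{s(s+1)}\exp\Big\{-\frac{I(D_s^{\rm eq}+1)}{1-2\alpha}\Big\}\le\frac{2e\alpha}{1-2\alpha}.\tag{14}$$
*In particular, some $s$ satisfies*
$$I(D^{\rm eq}_s+1)\ge(1-2\alpha)\log\frac{K\log K}{22\alpha s}.$$

*Proof of (a).* Assume that $D_s^{\rm ind}<\infty$. Write $\mathbb P_{\mathcal S}$ for the independent law with changed set $\mathcal S$. Let $F$ consist of the first $2s$ declared streams, or all of them if there are fewer, with ties broken by index.

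If $|\mathcal B|=s-1$, the false discovery proportion under $\mathbb P_{\mathcal B}$ is at least $|F\setminus\mathcal B|/(3s)$. Hence
$$\sum_{k\notin\mathcal B}\mathbb P_{\mathcal B}(k\in F)\le3\alpha s.\tag{15}$$

Now let $|\mathcal S|=s$ and $k\in\mathcal S$. Under $\mathbb P_{\mathcal S}$, stream $k$ is declared almost surely, so $k\notin F$ forces $V/R>1/2$. Thus $\mathbb P_{\mathcal S}(k\in F)\ge1-2\alpha$.

The event $\{k\in F\}$ is determined at time $T_k$. Wald's identity and the data processing inequality give
$$I\,\mathbb E_{\mathcal S}T_k\ge(1-2\alpha)\log\frac1{\mathbb P_{\mathcal S\setminus\{k\}}(k\in F)}-\log2 .$$
By (15), the probability in the denominator averages at most $3\alpha s/(K-s+1)$ over all pairs $(\mathcal S,k)$. Jensen's inequality completes the proof.

*Proof of (b).* As in the sharpness construction of [14], we place groups of different sizes on disjoint events. Here the construction is adapted to an arbitrary procedure.

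For a sequence $x$, let $\mathcal E_s(x)$ be the following experiment. A uniformly chosen set of $s$ streams all equal $x$, and the other streams are independent with law $P_\infty$. Let $F_s(n;x)$ be the probability of a declaration by time $n$. It depends only on $x_1,\dots,x_n$. Put
$$\psi_s(x)=\lim_nF_s(n;x),\qquad \lambda(x)=\max_s\frac Ks\big(\psi_s(x)-2\alpha\big)^+,$$
and let $s(x)$ be the smallest maximizer. We first show that
$$\textstyle\int\lambda\,dP_\infty\le2\alpha.\tag{16}$$

Define
$$\nu(dx)=\frac{\beta K}{2s(x)}\mathbf 1\{\lambda(x)>0\}P_\infty(dx),$$
where $\beta\in(0,1]$ is the largest value for which the total mass $q$ is at most $1/2$. Draw $x$ according to the sub-probability measure $\nu$ and run $\mathcal E_{s(x)}(x)$. Every stream then has the same marginal measure $Q$, of mass $q$, and
$$Q\le(\beta/2+q)P_\infty\le P_\infty .$$
With the remaining probability $1-q$, draw all streams independently from $(P_\infty-Q)/(1-q)$. The result is a coupling with no changes, so
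$$\alpha\ge\int\psi_{s(x)}(x)\,\nu(dx)=2\alpha q+\frac\beta2\int\lambda\,dP_\infty .$$
If $\beta<1$, then $q=1/2$ and the last integral is positive, which is impossible. Hence $\beta=1$, and (16) follows.

Discard the values of $s$ with $D^{\rm eq}_s=\infty$. For $u\in(0,1)$, define the stopping time $\tau_{s,u}=\min\{n:F_s(n;x)\ge u\}$, and let $m_s(u)$ be its mean under $P_1$. Given $x$, it is the $u$-quantile of the first declaration time. Therefore
$$\int_0^1m_s(u)\,du\le D_s^{\rm eq}+1.\tag{17}$$
Since $m_s$ is nondecreasing, each $m_s(u)$ is finite.

For $u>2\alpha$, a change of measure, Jensen's inequality and Wald's identity give
$$e^{-Im_s(u)}\le P_\infty(\tau_{s,u}<\infty)\le P_\infty\big(\lambda\ge K(u-2\alpha)/s\big).$$
By telescoping, $\sum_s\frac{z}{s(s+1)}\mathbf 1\{\lambda\ge z/s\}\le\lambda$ for every $z>0$. With (16), this yields
$$\log\sum_s\frac K{s(s+1)}e^{-Im_s(u)}\le\log\frac{2\alpha}{u-2\alpha}.$$
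The left side is convex in the vector $(m_s(u))_s$. Averaging over $u\in(2\alpha,1)$ and using (17) proves (14). The last assertion follows from $\sum_{s\le K}1/(s+1)\ge\frac12\log K$. ∎

When $\alpha\log K\le1$, the factor $1-2\alpha$ changes these bounds only by a constant. Part (a) then matches (7), even for competitors designed for independent streams. Since $\ell_s\le\log(eK)$, part (b) and (6) show that the best achievable excess over $I^{-1}\log(K/(\alpha s))$, in the worst case over $s$ and the coupling, is
$$I^{-1}\log\log K+O(1).$$

For fixed $\alpha$, some factor $1-\Theta(\alpha)$ must appear. A procedure may declare every stream at time one with probability $\alpha/2$, and otherwise run MD-Robust at level $\alpha/2$.

## V. Extension to Data-Dependent Deadlines under Positive Dependence

We return to the question in [1] of whether MD-FDR itself tolerates positive dependence.

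**Condition (P).** For every $k$ and $n<t_k$, we have $\mathbb E[fL_n^{(k)}]\le\mathbb E[f]$ whenever $f$ is a nonnegative function of $(L_i^{(l)}:l\in[K],\,i<n)$ that is nonincreasing in each argument with $l\ne k$.

This follows from a sequential form of the positive regression dependence of [9]. Suppose that, given the past likelihood ratios of stream $k$, those of the other streams are stochastically nondecreasing in $L_n^{(k)}$. The conditional mean of $f$ is then nonincreasing in $L_n^{(k)}$. That variable has mean one and is independent of its own past, so Chebyshev's association inequality gives (P).

In particular, (P) holds for jointly Gaussian streams with a shift in mean whenever
$$\operatorname{Cov}(X_i^{(l)},X_n^{(k)})\ge0\qquad\text{for all } i<n,\ l\ne k .$$
Correlations between simultaneous observations may have either sign.

Let $V_n$ be the number of falsely declared streams in $\mathcal D_n$.

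**Theorem 6.** *Under (P), for every configuration and every $\bar N\le\infty$, both MD-FDR and MD-Robust satisfy*
$$\mathbb E\sup_{n<\bar N}\frac{V_n}{|\mathcal D_n|\vee1}\le\alpha .$$

*Proof.* We combine the e-BH bound [6] with optional stopping at monotone stopping times, an idea from the theory of demimartingales [21].

Under either procedure, a declared stream has $G^{(k)}_{T_k}\ge K/(\alpha r_k)$, and $|\mathcal D_n|\ge r_k$ for $n\ge T_k$. Hence
$$\sup_{n<\bar N}\frac{V_n}{|\mathcal D_n|\vee1}\le\frac\alpha K\sum_kG^{(k)}_{T_k}\mathbf 1\{T_k<t_k\wedge\bar N\}.\tag{18}$$
For $n<t_k\wedge\bar N$, we have
$$G^{(k)}_{T_k\wedge n}-G^{(k)}_{T_k\wedge(n-1)}=f\cdot(L_n^{(k)}-1),\qquad f=\mathbf 1\{k\notin\mathcal D_{n-1}\}\sum_{m\le n}\pi_m\prod_{i=m}^{n-1}L_i^{(k)} .$$
The function $f$ is integrable. By Lemma 1(c), it is nonincreasing in the likelihood ratios of the other streams. Condition (P) therefore gives $\mathbb EG^{(k)}_{T_k\wedge n}\le1$. Letting $n$ increase shows that each summand in (18) has mean at most one. ∎

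The sign restriction cannot be replaced by requiring the correlations to be small.

**Proposition 7.** *Fix $\alpha,\rho\in(0,1)$, $\mu>0$ and the weights $\pi$. Let $h_0=N(0,1)$, $h_1=N(\mu,1)$ and $\bar N>\log K/(2I)$, and suppose that no stream changes. There are jointly Gaussian couplings under which the FDR of MD-FDR tends to one as $K\to\infty$. Their cross-covariance operators have norm $\rho$, and their individual cross-correlations tend to zero uniformly.*

*Proof.* Put $N=\lfloor\log K/(2I)\rfloor$, $q=\lceil3\log N/(2\rho I)\rceil$ and $v=\rho q/2$. Then $Iv=\frac34\log N+O(1)$.

Divide time into blocks of length $2q$. Let $u_j$ be the unit vector equal to $(2q)^{-1/2}$ on the first half of block $j$, to $-(2q)^{-1/2}$ on its second half, and to zero elsewhere. With independent standard Gaussian sequences $\zeta,\varepsilon^{(1)},\dots,\varepsilon^{(K)}$, set
$$X^{(k)}=\varepsilon^{(k)}+\sum_j\Big[\sqrt\rho\,\zeta_j+\big(\sqrt{1-\rho}-1\big)\langle\varepsilon^{(k)},u_j\rangle\Big]u_j .$$
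Each stream is standard white noise. The cross-covariance operator is $\rho\sum_ju_ju_j^{\top}$, whose entries are $0$ or $\pm\rho/(2q)$.

The number of block midpoints $n=(2j-1)q$ in $[N/2,N]$ is of order $N/\log N$. Moreover, $\mathbb P(\zeta_j\ge\mu\sqrt v)=N^{-3/4+o(1)}$. With probability tending to one, one of these blocks therefore has $\zeta_j\ge\mu\sqrt v$. Condition on $\zeta$ and fix such a block.

At its midpoint $n$, the $K$ partial sums are independent with law $N(\sqrt v\,\zeta_j,\,n-v)$. Each exceeds $\mu n$ with probability at least
$$1-\Phi(\mu\sqrt{n-v})\ge c_1N^{1/4}e^{-In},$$
where $c_1>0$ does not depend on $K$. Each stream that does so has $G_n^{(k)}\ge\pi_1e^{In}$.

Since $Ke^{-In}\ge\sqrt K$, Chebyshev's inequality shows that, with probability tending to one, at least $Ke^{-In}/(\alpha\pi_1)$ streams do so. Lemma 1(a) then forces a declaration, and every declaration is false. ∎

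By Theorem 2, MD-Robust has FDR at most $\alpha$ on these same streams.

## VI. Conclusion

Independence among the streams is not needed for FDR control in parallel change detection. Combining reshaped jumps with steps that carry no logarithmic factor gives control under every coupling at every fixed deadline. Under the conditions of Theorem 3(b), this costs only a constant in delay. Under positive lead-lag dependence, the original procedure needs no modification.

The numerical constants have not been optimized, so the gain over the harmonic correction is established only for large $K$. The lower bounds match the upper bounds only when $\alpha\log K$ is bounded. The optimal delay under arbitrary dependence with a data-dependent deadline is not determined here.
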